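\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[comma]{natbib}
\setenumerate{label=(\roman*)}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{example}{Example 1}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\NC}{\mathcal{NC}}
\newcommand{\NR}{\mathcal{NR}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }

\title{Peer Effects under Latent Shocks and Evolving Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
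\maketitle

\begin{abstract}
\noindent We study discrete choice with peer effects in consideration and
preferences when the network, attention, preferences and revision rates follow
an unobserved stochastic process. This process may be common to all agents,
nonstationary and non-Markovian. It may respond to past choices, provided it
does not respond instantaneously. We give a necessary and sufficient condition
under which continuous-time choice data identify its law under every
counterfactual path of choices. The condition holds if all revisions are
recorded, or if only switches are recorded and there are at least three
alternatives. It fails for binary switches: agents who always influence each
other can then look exactly like independent ones. We use no instruments,
covariates or network data. For one network observed over a period of length
$T$, the minimax error is of order $T^{-1/3}$ for a positively weighted average
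of peer effects, and $\exp(-\Theta(\sqrt{\ln T}))$ for the unweighted average.
\end{abstract}

\section{Introduction}

Connected agents tend to make similar choices. They may be influencing each
other, they may face the same unobserved shocks \citep{manski}, or they may have
become connected because they were alike \citep{shalizi}. \citet{klx},
henceforth KLX, show that a record of choices can reveal who influences whom,
and whether the influence works through the options an agent considers or
through her preferences. Their argument treats the choices of peers as excluded
variables. It requires the network, attention and preferences to stay fixed over
time. If any of them moves without being observed, the choice of a peer carries
information about the movement and is no longer excluded. We show that all of
them can move, even in response to choices, without loss of identification.

In our model, agents behave at each instant as in KLX. The primitives in force
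at that instant are drawn from a latent process that we call the environment. It
has no parametric form and no factor structure, and it need not be stationary or
Markovian. It can also react to behavior. The main restriction is that choices
act on the environment through the time spent on them, so that a very short
episode has very small consequences.

Think of players on a gaming platform. An unrecorded promotion may draw the
attention of several of them to the same game. Tastes may drift, and habits may
build up. Two players who have spent a month on the same game may become
friends. The researcher sees none of this, nor the friendships themselves. She
wants to know what would happen if one player were made to try another game,
both at once and in the long run.

Our main result, Proposition~\ref{p:main}, says exactly when such questions can
be answered. Fix any class of admissible choice rates. The law of the
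environment, under every path of choices that could be imposed, is identified if
and only if no two members of the class have the same product of rates around
every cycle of choice configurations. This condition holds if the data record
every revision, including those that leave the choice unchanged. It also holds
if they record only switches and there are three or more alternatives. In these
cases every feature that KLX recover from constant choice probabilities is
identified as a stochastic process. Influence through consideration, influence
through preferences, common shocks, and the response of the network to behavior
are thereby separated.

The proof compares histories in which agents make a quick series of revisions
and end where they started. Such a cycle reveals a product of the latent rates
prevailing at that moment. Because it takes almost no time, it leaves the future
of the environment unchanged. Cycles inserted at several dates therefore act as
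repeated measurements of the latent process, and they reveal all its moments.

The same argument shows where identification stops. With two alternatives and
only switches recorded, even the existence of peer effects is not identified.
The same is true with any finite number of survey waves. Quick cycles are also
rare, and we measure what this costs. From one network, without stationarity, a
positively weighted average of peer effects can be estimated at rate $T^{-1/3}$
by comparing the order of pairs of revisions. The unweighted average can be
estimated consistently, but not at any polynomial rate. We prove matching lower
bounds for both.

We close with the related literature. \citet{gpi}, \citet{jm} and
\citet{auerbach} handle network endogeneity by using an observed network to
control for fixed latent traits. \citet{ssp} let links and behavior evolve
together, in a parametric Markov model with observed links. \citet{drs} recover
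an unobserved network in a linear model. \citet{kl} let an agent redraw, at each
revision, the peers she attends to. None of these papers allows an unrestricted
latent process that drives both the network and behavior and responds to past
choices. \citet{shalizi} explain why such a process confounds observational
studies, and our negative result for survey waves is in their spirit.

The idea that fine timing separates causation from confounding is not ours. See
\citet{avdb} and \citet{depaula}. \citet{bgs} and \citet{gmm} learn
time-invariant graphical models from short patterns of updates. The closest work
we know is \citet{ms}, who recover the dependency graph of a Hawkes process with
time-varying baseline rates. That the moments of a randomly modulated Poisson
process reveal its intensity is classical \citep{dvj}. What is new here, to our
knowledge, is the identification of the whole latent process in the presence of
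feedback, the exact condition for it, and the minimax rates. Our proof of
necessity uses the intertwining method of \citet{rp}. Our lower bounds use moment
matching, as in \citet{lns}.

Section~\ref{s:model} sets up the model. Section~\ref{s:id} studies
identification and Section~\ref{s:est} studies estimation. Section~\ref{s:ext}
gives extensions and Section~\ref{s:con} concludes. The proofs are in the
Appendix.

\section{The Model}\label{s:model}

\subsection{Network, Consideration Sets, and Preferences}

\head{Behavior at an Instant}
The agents are $\{1,\dots,A\}$, with $A\ge2$, and the alternatives are
$\cY=\{0,\dots,Y\}$, with $Y\ge1$. A configuration $\y\in\cY^A$ lists the current
choices, and $\y_a^v$ is $\y$ with the choice of Agent $a$ replaced by $v$. A
\emph{specification} gives each Agent $a$ a revision rate $\lambda_a>0$,
consideration peers $\NC_a$, preference peers $\NR_a$, consideration
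probabilities $Q_a$ and a choice rule $R_a$. When she revises, she picks $v$ with
the conditional choice probability (CCP)
\[
P_a(v\mid\y)=\sum_{\mathcal C\subseteq\cY}R_a(v\mid\y,\mathcal C)
\prod_{v'\in\mathcal C}Q_a(v'\mid\y)\prod_{v'\notin\mathcal C}
\bigl(1-Q_a(v'\mid\y)\bigr).
\]
As in KLX, the default $0$ is always considered, and $Q_a(v\mid\y)$ depends on
how many members of $\NC_a$ choose $v$. The distribution
$R_a(\cdot\mid\y,\mathcal C)$ on $\mathcal C$ depends on how many members of
$\NR_a$ choose each nondefault option in $\mathcal C$. All CCPs are positive.
Nobody is her own peer, so the rate
$r_a(v\mid\y)=\lambda_aP_a(v\mid\y)$ does not depend on $y_a$.

\head{Moves and Datasets}
A \emph{move} $e=(\y,a,v)$ leads from $e^-=\y$ to $e^+=\y_a^v$ and has rate
$r_e=r_a(v\mid\y)$. It is a \emph{confirmation} if $v=y_a$ and a \emph{switch}
otherwise. \emph{Revision data} contain the initial configuration and every move
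in $[0,T]$, with its date. This is Dataset~1 in KLX. \emph{Switch data} omit the
confirmations. In either case, let $\cE$ be the set of moves that are recorded
and let $r=(r_e)_{e\in\cE}$. The array $r$ determines every $\lambda_a$ and
$P_a$.

Let $\cR_0$ be the set of arrays obtained from positive revision rates and
arbitrary positive CCPs that do not depend on the agent's own choice. The
researcher assumes that rates lie in a Borel set $\cR\subseteq\cR_0$, which may
be all of $\cR_0$.

\head{The Environment}
A \emph{path} $x$ is a right-continuous step function from $[0,T)$ to $\cY^A$
with finitely many jumps. An \emph{environment} consists of a random element $U$,
an initial configuration $\y_0=\y_0(U)$, and a jointly measurable map
\[
(t,U,x)\mapsto r_t(U,x)\in\cR,\qquad t\in[0,T],
\]
that depends on $x$ only through its restriction to $[0,t)$. The element $U$
collects all latent traits and shocks, and $r_t(U,x)$ is the array of rates that
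would prevail at $t$ if choices had followed $x$. Given $U$ and the path $x$
realized so far, a move $e$ out of the current configuration occurs at rate
$r_{t,e}(U,x)$. We write $\y_t$ and $r_t$ for the realized configuration and
rates. The model of KLX is the case in which $r_t(U,x)$ is a constant.

An array $r_t$ specifies what each agent would do at \emph{every} configuration.
It therefore contains the peer effects in force at $t$. Slower effects of
choices, on links, attention or tastes, appear in the dependence of $r_t(U,x)$ on
$x$. Our target contains both. The \emph{response law} of a path $x$ is the
family of distributions of
\[
\bigl(\y_0,\ r_{t_1}(U,x),\dots,r_{t_m}(U,x)\bigr),\qquad t_1,\dots,t_m\in[0,T].
\]
It is what an experimenter would learn by imposing $x$ and reading off the rates.

\begin{example}
There are two agents, $a$ and $b$, and two alternatives, and both revision rates
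equal one. At time $t$, Agent $a$ picks $1$ with probability $p_t(y_b)$ and Agent
$b$ picks $1$ with probability $q_t(y_a)$. Suppose that $p_t(0)=p_t(1)$ at all
times, but that long unobserved promotions raise $p_t$ and $q_t$ together. Then
$a$ picks $1$ more often when $y_b=1$. A researcher who assumes constant CCPs
finds a link that does not exist. \hfill$\square$
\end{example}

\subsection{Main Assumptions}

\begin{assumption}[Bounded Rates]\label{a:b}
The rates $r_{t,e}(U,x)$ are bounded above by a constant, which need not be
known.
\end{assumption}

\begin{assumption}[No Instantaneous Feedback]\label{a:c}
If $t_n\to t$ and $\int_0^T\ind{x^n_s\ne x_s}\,ds\to0$, then
$r_{t_n}(U,x^n)\to r_t(U,x)$ in probability.
\end{assumption}

Assumption~\ref{a:c} holds if the rates are a continuous function of any number
of the following components.
\begin{enumerate}
\item Shocks that do not respond to choices and are continuous in probability,
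such as fixed effects, trends, diffusions, or jumps at random dates. They can be
arbitrarily correlated across agents and with $\y_0$.
\item Stocks such as $\int_0^te^{-(t-s)}\ind{x_{a,s}=v}\,ds$, which describe
habit or learning.
\item A finite-state process, such as the network itself, whose jump intensities
are bounded and depend on its own state and the current configuration.
\end{enumerate}
For (iii), let $U$ contain a Poisson process of candidate dates, each with a
uniform draw that decides whether and where the process jumps. The states at
$(t_n,x^n)$ and $(t,x)$ agree unless a candidate date falls between $t_n$ and $t$
or in $\{x^n\ne x\}$. The probability of this event tends to zero.

\begin{rem}
Some restriction of this kind is unavoidable. Given any environment, define a new
one in which Agent $a$ has no peers and picks $v$ at rate
$r_{t,a}(v\mid x_{t-})$. The data are unchanged, and all influence has been
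relabeled as a shock. Assumption~\ref{a:c} rules this out. It also rules out
hidden states that jump at the moment of a revision.
\end{rem}

\subsection{Observed Behavior}

A \emph{walk} $w=(e_1,\dots,e_n)$ from $\z$ is a sequence of recorded moves with
$e_1^-=\z$ and $e_i^+=e_{i+1}^-$. It is \emph{closed} if it ends at $\z$, and it
may be empty. Any configuration can be reached from any other by a walk. Put
\[
M_w(r)=\prod_{i=1}^nr_{e_i},\qquad
\Lambda(r,\y)=\sum_{e\in\cE:\,e^-=\y}r_e .
\]
For dates $0\le s_1\le\dots\le s_n\le T$, let $x$ be the path that makes move
$e_i$ at $s_i$, skipping configurations held for zero time. Define
\begin{equation}\label{e:dens}
p(w,s)=\E\Bigl[\ind{\y_0=\z}\prod_{i=1}^nr_{s_i,e_i}(U,x)\,
\exp\Bigl(-\int_0^T\Lambda\bigl(r_t(U,x),x_t\bigr)\,dt\Bigr)\Bigr].
\end{equation}
At distinct dates this is the density of the data. It is the usual likelihood of
a marked point process \citep[Section~7.3]{dvj}, averaged over $U$. Tied dates
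have probability zero, but the data still determine $p$ there.

\begin{proposition}\label{p:cont}
Under Assumptions~\ref{a:b} and~\ref{a:c}, $p(w,\cdot)$ is continuous. Hence two
environments that generate the same distribution of the data have the same
$p(w,s)$ for all $w$ and all $0\le s_1\le\dots\le s_n\le T$.
\end{proposition}

\section{Empirical Content of the Model}\label{s:id}

In this section the distribution of the data is known. An object is
\emph{identified} if it is the same in any two environments that take values in
$\cR$, satisfy Assumptions~\ref{a:b} and~\ref{a:c}, and generate the same
distribution of the data.

\subsection{Identification of the Environment}

Insert a closed walk $c$ into a history, with all its moves at date $t$. The path
$x$ in \eqref{e:dens} does not change. The only effect is to multiply the
integrand by $M_c(r_t(U,x))$.

\begin{example}[continued]
Take a history that moves from $(y_a,y_b)=(1,0)$ to $(1,1)$ at date $t$. Insert
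$i$ confirmations by $a$ just before the switch of $b$. Just after it, insert $j$
confirmations by $a$ and $k$ by $b$. The integrand is multiplied by
$p_t(0)^ip_t(1)^jq_t(1)^k$. Varying $(i,j,k)$ gives all the joint moments of these
three latent probabilities, under a weighting that is the same for every
$(i,j,k)$. In particular, the data reveal whether $p_t(0)=p_t(1)$ almost surely
along this history. \hfill$\square$
\end{example}

Closed walks cannot tell all arrays apart. Call $r$ and $r'$ \emph{cycle
equivalent} if there is a function $g:\cY^A\to(0,\infty)$ such that
\begin{equation}\label{e:gauge}
r'_e=r_e\,g(e^+)/g(e^-)\qquad\text{for all }e\in\cE .
\end{equation}
This holds exactly when $M_c(r)=M_c(r')$ for every closed walk $c$
(Lemma~\ref{l:cyc}). Say that $\cR$ is \emph{separated} if no two distinct members
of $\cR$ are cycle equivalent. Our main result is that cycle equivalence is the
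only obstacle to identification.

\begin{proposition}\label{p:main}
The response laws of all paths are identified if and only if $\cR$ is separated.
If $\cR$ is not separated, even the joint law of the realized process
$(\y_t,r_t)$ is not identified.
\end{proposition}

For sufficiency, cycles at several dates identify the joint law of the rates at
those dates, weighted by the likelihood of the path. That weight is itself a
functional of the same latent process, so it can be removed. For necessity, we
let the environment alternate between two cycle equivalent arrays. Its feedback
can be tuned so that choices form a Markov chain whose law does not depend on how
fast the alternation is.

The condition is easy to check.

\begin{proposition}\label{p:cases}
\begin{enumerate}
\item With revision data, $\cR_0$ is separated for every $Y\ge1$.
\item With switch data, $\cR_0$ is separated if $Y\ge2$.
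\item With switch data and $Y=1$, $\cR_0$ is not separated. There is an
environment in which two agents are peers of each other at all times, and whose
data have the same distribution as those of a constant model with no links.
\item With switch data and $Y=1$, $\cR$ is separated if the revision rates are
known constants and $P_a(1\mid\y)\le1/2$ throughout $\cR$.
\end{enumerate}
\end{proposition}

The bound in (iv) holds, for instance, when the nondefault option is never
considered with probability above one half.

\subsection{Networks, Consideration, Preferences, and Counterfactuals}

Call a feature of a specification \emph{recoverable} if it is a Borel function of
the array $r$. KLX provide such features. They impose independent consideration,
conditions that make peers matter, an exclusion restriction and a regularity
condition (their Assumptions~1--5). Write $\mathcal N_a=\NC_a\cup\NR_a$. Their
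Propositions~3.1--3.4 and~3.6 show by explicit formulas that $P_a$ determines:
\begin{enumerate}[label=(\alph*)]
\item the set $\mathcal N_a$;
\item the sets $\NC_a$ and $\NR_a$, and $Q_a(v\mid\cdot)$ up to scale, if $Y\ge2$
and $|\mathcal N_a|\ge\max\{2,\,3-|\NC_a\setminus\NR_a|\}$;
\item $Q_a$ and $R_a$, if in addition $|\NC_a\setminus\NR_a|\ge Y-1$ and each
$Q_a(v\mid\cdot)$ is known at one point.
\end{enumerate}
If the specifications visited by the environment meet these conditions, the
corresponding features are recoverable. We use the results of KLX only for this
interpretation.

A \emph{policy} replaces the rates at time $t$ by $\Pi_t(r_t(U,x),x)$, where
$\Pi$ is a known, bounded, nonnegative Borel function that uses $x$ only before
$t$. The environment keeps responding to choices through the same map
$r_t(U,\cdot)$. Freezing the choice of an agent is a policy. Under (c), so is
making an agent consider every alternative.

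\begin{proposition}\label{p:pol}
Suppose $\cR$ is separated. Then the joint law of choices and of all recoverable
features, at any finite set of dates, is identified. This holds for the realized
process, under any imposed path, and under any policy.
\end{proposition}

Under (b), for example, the data identify the probability that Agent $a'$ is a
consideration peer of Agent $a$ at time $t$. They also identify how that
probability would change if the two had been made to choose alike until $t$.
The latter is the selection effect, recovered without observing a single link.

\subsection{Survey Waves}

KLX show that their model is generically identified from configurations observed
at intervals of length $\Delta$, their Dataset~2. This conclusion does not
survive a latent environment.

\begin{proposition}\label{p:waves}
Fix $\Delta>0$ and $N\ge1$. Every distribution of
$(\y_0,\y_\Delta,\dots,\y_{N\Delta})$ with full support is generated by an
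environment that satisfies Assumptions~\ref{a:b} and~\ref{a:c}, has no links at
any time, and does not respond to choices.
\end{proposition}

The construction needs rates that are large relative to $1/\Delta$.
Section~\ref{s:freq} shows that frequent waves are informative once rates and
their movements are bounded.

\section{Estimation from One Network}\label{s:est}

We now observe one network once, over $[0,T]$. Without stationarity, the natural
targets are averages along the realized history,
\[
\tau_T(f)=\frac1T\int_0^Tf(r_t,\y_t)\,dt .
\]
Uniform guarantees require a limit on how much the environment moves.

\begin{assumption}[Bounded Variation]\label{a:v}
The set $\cR$ is compact. There is a nondecreasing process $V_t=V_t(U)$, with
$V_0=0$ and $\E V_T\le LT$, such that
$\max_e|r_{t,e}(U,x)-r_{s,e}(U,x)|\le V_t-V_s$ for all paths $x$ and all $s\le t$.
\end{assumption}

This allows Lipschitz drifts and jumps at a bounded rate, both with feedback.
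Suprema below run over environments that satisfy
Assumptions~\ref{a:b}--\ref{a:v} for given $\cR$ and $L$. Constants may depend on
$A$, $Y$, $\cR$, $L$ and $f$, but not on $T$.

Cut $[0,T]$ into $m=\lfloor T/h\rfloor$ blocks of length $h$. For a walk $w$ of
$k$ moves from $\z$, let $N_w$ count the blocks that start at $\z$ and whose
record is exactly $w$. Then
\[
\hat\tau_w=\frac{k!\,N_w}{mh^k}\qquad\text{estimates}\qquad
\tau_w=\frac1T\int_0^T\ind{\y_t=\z}M_w(r_t)\,dt .
\]
All our estimators are linear combinations of these counts.

\begin{proposition}\label{p:est}
Suppose $\cR$ is separated.
\begin{enumerate}
\item For every continuous $f$ there is an estimator with
$\sup\E|\hat\tau-\tau_T(f)|\to0$ as $T\to\infty$.
\end{enumerate}
Suppose further that we have revision data and that each $f(\cdot,\y)$ is a
polynomial. Then there are $c,C>0$ such that the following hold for large $T$.
\begin{enumerate}[resume]
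\item For a known weight $\omega(r,\y)$, bounded away from zero,
$\tau_T(\omega f)$ can be estimated with uniform expected error at most
$CT^{-c}$.
\item $\tau_T(f)$ can be estimated with uniform expected error at most
$C\exp(-c\sqrt{\ln T})$.
\end{enumerate}
\end{proposition}

Part (i) recovers the time distribution of the latent rates. Part (ii) is useful
for testing. The restrictions by which KLX detect a link and determine its type
are differences and double differences of $\ln P_a$, so they are polynomial
equations in $r$. Let $f$ be a sum of squares of such polynomials. Then
$\tau_T(\omega f)$ vanishes exactly when the restrictions hold at almost all
times.

The gap between (ii) and (iii) is real. Take $Y=1$ and two agents $a$ and $b$.
Let
\[
d_t=r_{t,a}\bigl(1\mid(\y_t)_b^1\bigr)-r_{t,a}\bigl(1\mid(\y_t)_b^0\bigr)
\]
be the effect of $b$ on $a$ at time $t$, and let $\omega_t$ be the rate at which
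$b$ switches at that time. Define the average and weighted effects
\[
\alpha_T=\frac1T\int_0^Td_t\,dt,\qquad
\beta_T=\frac1T\int_0^T\omega_td_t\,dt .
\]
For each configuration $\z$, let $w_{\z}$ be the walk from $\z$ in which $b$
switches and then $a$ confirms. Let $w'_{\z}$ have the opposite order. A
confirmation by $a$ does not affect the rates of $b$, so the difference between
the two orders isolates the effect of $b$ on $a$. This suggests
\[
\hat\beta=\sum_{\z}(-1)^{\ind{z_a=z_b}}
\bigl(\hat\tau_{w_{\z}}-\hat\tau_{w'_{\z}}\bigr).
\]

\begin{proposition}\label{p:minimax}
Take revision data with $Y=1$. Let $\cR=\cR_0\cap[\underline r,\bar r]^{\cE}$,
with $0<\underline r\le1/4$, $\bar r\ge1$ and $L\ge1$. There are $c,C>0$ such
that, for large $T$,
\begin{align*}
cT^{-1/3}&\le\inf_{\tilde\beta}\sup\E|\tilde\beta-\beta_T|\le CT^{-1/3},\\
e^{-C\sqrt{\ln T}}&\le\inf_{\tilde\alpha}\sup\E|\tilde\alpha-\alpha_T|
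\le e^{-c\sqrt{\ln T}},
\end{align*}
where the infima run over all estimators. The first rate is attained by
$\hat\beta$ with $h=T^{-1/3}$.
\end{proposition}

The data reveal the effect of $b$ only when $b$ switches. Removing the weight
$\omega_t$ means dividing by a latent rate, and that requires cycles of growing
length.

\section{Extensions}\label{s:ext}

\subsection{Own Past Choices and Recent Moves}

Instantaneous reactions are harmless if they work through a finite observed
memory. Fix $K\ge0$, and let the state $z$ consist of the current configuration
and the last $K$ moves. Let the rates $r_a(v\mid z)$ be arbitrary positive
functions of $z$ with $\sum_vr_a(v\mid z)=\lambda_a$. This allows inertia and
special attention to recent choices. Define paths, environments and
Assumption~\ref{a:c} in terms of $z$, and suppose the initial state is observed.

\begin{proposition}\label{p:mem}
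In this model, revision data identify the response laws of all paths.
\end{proposition}

\subsection{Unobserved Agents}

Suppose the network has finitely many further members, who revise at bounded
rates and whose choices are not recorded. Their choices form a component of type
(iii) in Section~\ref{s:model}. They are thus part of the environment, and
Propositions~\ref{p:main} and~\ref{p:cases} apply to the observed agents as they
stand. A common unobserved peer does not create a spurious link.

\subsection{Frequent Waves}\label{s:freq}

\begin{proposition}\label{p:freq}
Let $Y\ge2$ and let Assumption~\ref{a:v} hold. For every continuous $f$ and
$\epsilon>0$ there are $T_0$ and $\Delta_0>0$ with the following property. If
$T\ge T_0$ and $\Delta\le\Delta_0$, some estimator based only on
$\y_0,\y_\Delta,\y_{2\Delta},\dots$ has
$\sup\E|\hat\tau-\tau_T(f)|\le\epsilon$.
\end{proposition}

\section{Conclusion}\label{s:con}

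When choices are reversible and finely dated, peer effects can be separated from
arbitrary common shocks and from the endogenous evolution of an unobserved
network, as long as these do not react instantaneously. The condition for this is
exact, and under the conditions of KLX it preserves the distinction between
consideration and preferences. The price is statistical: weighted effects are
within reach of simple counts, while unweighted effects are intrinsically hard to
estimate. Our argument needs cycles, so it does not cover irreversible adoption.
Nor does it recover the flow payoffs of forward-looking agents from their rates.

\appendix
\section{Proofs}

The proofs of Propositions~\ref{p:cont} and~\ref{p:main} use only that the
recorded moves form a finite, strongly connected directed graph, with loops and
multiple edges allowed.

\subsection{Proof of Proposition~\ref{p:cont}}

Let $s^n\to s$, and let $x^n$ and $x$ be the associated paths. They differ on a
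set of measure at most $\sum_i|s_i^n-s_i|$. By Assumption~\ref{a:c}, each factor
$r_{s_i^n,e_i}(U,x^n)$ converges in probability to $r_{s_i,e_i}(U,x)$. For all but
finitely many $t$ we have $x^n_t=x_t$ eventually, and so
$\Lambda(r_t(U,x^n),x^n_t)\to\Lambda(r_t(U,x),x_t)$ in probability. By bounded
convergence the integrals in \eqref{e:dens} converge in $L^1$, and then
$p(w,s^n)\to p(w,s)$. Two continuous densities that agree almost everywhere on
the open simplex agree on its closure.

\subsection{Proof of Proposition~\ref{p:main}}

\begin{lemma}\label{l:cyc}
For each configuration $\z$ there are finitely many closed walks
$c_1,\dots,c_J$ from $\z$ such that $\Psi_{\z}=(M_{c_1},\dots,M_{c_J})$ satisfies
$\Psi_{\z}(r)=\Psi_{\z}(r')$ if and only if $r$ and $r'$ are cycle equivalent.
\end{lemma}

\begin{proof}
The factors $g$ in \eqref{e:gauge} cancel around any closed walk. Conversely, for
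each $\y$ fix a walk $u_{\y}$ from $\z$ to $\y$ and a walk $u'_{\y}$ back. Use the
closed walks $u_{\y}u'_{\y}$ for all $\y$, and $u_{e^-}\,e\,u'_{e^+}$ for all
$e\in\cE$. Suppose their products agree at $r$ and $r'$, and put
$g(\y)=M_{u_{\y}}(r')/M_{u_{\y}}(r)$. The first family gives
$M_{u'_{\y}}(r')/M_{u'_{\y}}(r)=1/g(\y)$. The second then gives
$g(e^-)(r'_e/r_e)/g(e^+)=1$.
\end{proof}

\head{Sufficiency}
Suppose $\cR$ is separated. Fix a path $x$ and a configuration $\z_0$. Write
$\rho_t=r_t(U,x)$ and
\[
I=\int_0^T\Lambda(\rho_t,x_t)\,dt,\qquad Z=\ind{\y_0=\z_0}\,e^{-I}.
\]

\emph{Step 1: weighted moments.} Take dates $0=t_0<t_1<\dots<t_m\le T$ that
include all jumps of $x$. For $j\ge1$ let $\z_j=x_{t_j-}$. Fix a walk $u_j$ from
$\z_j$ to $x_{t_j}$, taking it to be empty if $t_j=T$. Choose multi-indices
$n_0,\dots,n_m$. Form the history that starts at $\z_0$ and, at each date $t_j$,
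first runs the $i$th closed walk of $\Psi_{\z_j}$ a total of $n_{j,i}$ times, for
every $i$, and then runs $u_j$. Its path is $x$, whatever the multi-indices. By
Proposition~\ref{p:cont}, the value of \eqref{e:dens} at this history is
identified. That value is
\begin{equation}\label{e:mom}
\E\Bigl[Z\prod_{j=0}^mM_{u_j}(\rho_{t_j})
\prod_{j=0}^m\Psi_{\z_j}(\rho_{t_j})^{n_j}\Bigr].
\end{equation}

\emph{Step 2: the weighted law.} The numbers \eqref{e:mom} are all the moments of
the vector $(\Psi_{\z_j}(\rho_{t_j}))_j$ under the finite measure with density
$Z\prod_jM_{u_j}(\rho_{t_j})$. The vector is bounded, so its moments determine its
law under that measure. Each $\Psi_{\z_j}$ is continuous and one-to-one on $\cR$
by Lemma~\ref{l:cyc}. A one-to-one Borel map on a Borel set has a Borel inverse
\citep[Section~15.A]{kechris}. The law of $(\rho_{t_j})_j$ under the same measure
is therefore identified. Since $\prod_jM_{u_j}$ is a known positive function, we
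may divide by it. Thus
\begin{equation}\label{e:wt}
\E\bigl[Z\,F(\rho_{t_0},\dots,\rho_{t_m})\bigr]
\end{equation}
is identified for every nonnegative Borel $F$. Any finite set of dates can be
enlarged to one of the form used here, so this holds for all finite sets of
dates.

\emph{Step 3: removing the weight.} Let $F$ be a bounded nonnegative Borel
function of $\rho$ at finitely many dates. Expanding $e^{I}$ and using Tonelli's
theorem,
\[
\E\bigl[\ind{\y_0=\z_0}F\bigr]=\E\bigl[ZFe^{I}\bigr]
=\sum_{k\ge0}\frac1{k!}\int_{[0,T]^k}
\E\Bigl[ZF\prod_{i=1}^k\Lambda(\rho_{s_i},x_{s_i})\Bigr]ds .
\]
Every integrand is of the form \eqref{e:wt}. Hence the response law of $x$ is
identified.

\head{Necessity}
Let $r^1\ne r^2$ in $\cR$ satisfy $r^2_e=r^1_eg(e^+)/g(e^-)$. Put
$\Lambda^i(\y)=\Lambda(r^i,\y)$ and
\[
\pi_{\y}=\frac{(1,\ g(\y))}{1+g(\y)},\qquad
r^*_e=r^1_e\,\frac{1+g(e^+)}{1+g(e^-)} .
\]
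With $D_e=\operatorname{diag}(r^1_e,r^2_e)$ we have
\begin{equation}\label{e:int1}
\pi_{e^-}D_e=r^*_e\,\pi_{e^+}.
\end{equation}
Summing over coordinates and over the moves out of $\y$ shows that
$\Lambda(r^*,\y)=\sum_i\pi_{\y}(i)\Lambda^i(\y)$.

Fix $\gamma\ge0$. Let $\xi_t\in\{1,2\}$ be a latent process that, while the
configuration is $\y$, jumps at rates
\[
G_{\y}(1,2)=\pi_{\y}(2)\bigl(\gamma+\Lambda^2(\y)\bigr),\qquad
G_{\y}(2,1)=\pi_{\y}(1)\bigl(\gamma+\Lambda^1(\y)\bigr).
\]
Let $G_{\y}$ be the corresponding generator. Fix $\y_0$, draw $\xi_0$ from
$\pi_{\y_0}$, and let the rates at $t$ be $r^{\xi_t}$. This environment is of type
(iii), so it satisfies Assumptions~\ref{a:b} and~\ref{a:c}.

Put $B_{\y}=G_{\y}-\operatorname{diag}(\Lambda^1(\y),\Lambda^2(\y))$. The first
coordinate of $\pi_{\y}G_{\y}$ is
$\pi_{\y}(1)\pi_{\y}(2)(\Lambda^1(\y)-\Lambda^2(\y))$, and the second is its
negative. It follows that
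\begin{equation}\label{e:int2}
\pi_{\y}B_{\y}=-\Lambda(r^*,\y)\,\pi_{\y}.
\end{equation}
The pair $(\y_t,\xi_t)$ is a Markov chain, so the density of a record is
\[
\pi_{\y_0}\,e^{s_1B_{\y_0}}D_{e_1}\,e^{(s_2-s_1)B_{e_1^+}}D_{e_2}\cdots
D_{e_n}\,e^{(T-s_n)B_{e_n^+}}\,(1,1)'.
\]
By \eqref{e:int1} and \eqref{e:int2} this equals
$M_w(r^*)\exp(-\int_0^T\Lambda(r^*,x_t)\,dt)$. The data are therefore those of a
Markov chain with constant rates $r^*$, for every $\gamma$. But $r^1\ne r^2$, so
the rates reveal $\xi_t$, whose jump intensities depend on $\gamma$. Both the
response laws and the law of $(\y_t,r_t)$ vary with $\gamma$.

\subsection{Proof of Proposition~\ref{p:cases}}

Let $r,r'\in\cR_0$ satisfy \eqref{e:gauge}.

(i) A confirmation has $e^+=e^-$, so its rate is the same in $r$ and $r'$. Every
rate $r_a(v\mid\y)$ equals the rate of the confirmation by $a$ at $\y_a^v$. Hence
$r=r'$.

(ii) Fix $a$ and $\y$. For $u\ne v$, the ratio $g(\y_a^v)/g(\y_a^u)$ equals
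$r'_a(v\mid\y)/r_a(v\mid\y)$, which does not depend on $u$. Given $u\ne u'$,
choose $v\notin\{u,u'\}$ to obtain $g(\y_a^u)=g(\y_a^{u'})$. Thus $g$ is constant
and $r=r'$.

(iii) Give two agents revision rate one, and fix $p\in(1/2,1)$. Under $r^1$ each
picks the current choice of the other with probability $p$. Under $r^2$ each does
so with probability $1-p$. Both are specifications with full consideration and
one preference peer. Any other agents have the same constant rates under $r^1$
and $r^2$, and no peers. Let $\kappa=\sqrt{p/(1-p)}$. Put $g=1/\kappa$ when the
two agents agree and $g=\kappa$ when they disagree.

A switch away from agreement has rates $1-p$ and $p$ under $r^1$ and $r^2$. A
switch toward agreement has rates $p$ and $1-p$. So \eqref{e:gauge} holds. In the
construction above, $r^*_e$ equals $(1-p)\kappa$ in the first case and $p/\kappa$
in the second. Both equal $\sqrt{p(1-p)}$. These are the switch rates of
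independent agents who revise at rate $2\sqrt{p(1-p)}$ and toss a fair coin.

(iv) The closed walk in which $a$ switches and switches back has product
$\lambda_a^2P_a(1\mid\y)(1-P_a(1\mid\y))$. This determines $P_a(1\mid\y)$ on
$(0,1/2]$.

\subsection{Proof of Proposition~\ref{p:pol}}

For an imposed path the claim follows from Proposition~\ref{p:main}, because
recoverable features are Borel functions of the rates. Consider a policy, and let
$F$ be a bounded Borel function of the rates at finitely many dates. The
expectation of $F$ times the indicator of a set of records is an integral, over
those records, of
\[
\E\Bigl[\ind{\y_0=\z}\,F\,\prod_i\Pi_{s_i,e_i}(\rho_{s_i},x)\,
\exp\Bigl(-\int_0^T\Lambda\bigl(\Pi_t(\rho_t,x),x_t\bigr)dt\Bigr)\Bigr].
\]
Here $x$ is the path of the record, $\rho_t=r_t(U,x)$, and $F$ is evaluated along
$\rho$. Expand the exponential as in Step~3 above. The series converges
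absolutely, and each term is determined by the response law of $x$. The same
argument with $\Pi_t(r,x)=r$ covers the realized process.

\subsection{Proof of Proposition~\ref{p:waves}}

Let $\mu$ be the given distribution on $\Xi=(\cY^A)^{N+1}$, viewed as a row
vector. For $\xi=(\xi_0,\dots,\xi_N)\in\Xi$ and $n\ge2$, define rates with no
links as follows. The initial configuration is $\xi_0$ and all revision rates
equal $n$. On $[(j-\frac12)\Delta,j\Delta]$, Agent $a$ picks $\xi_{j,a}$ with
probability $1-1/n$ and otherwise picks uniformly among the other alternatives.
Interpolate linearly between these intervals, and keep the rates constant before
the first and after the last.

Let $H_n(\xi,\cdot)$ be the resulting distribution of the waves. The probability
that $y_{j\Delta,a}=\xi_{j,a}$ is at least $(1-e^{-n\Delta/2})(1-1/n)$, so the
stochastic matrix $H_n$ tends to the identity. For large $n$, the vector
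$\mu H_n^{-1}$ is then positive, and it sums to one. Draw $U=\xi$ from it. The
waves have distribution $\mu$, and the rates are bounded, continuous in $t$ and
independent of $x$.

\subsection{Proof of Proposition~\ref{p:est}}

Since $\cR$ is compact, its entries lie in some interval $[\underline r,\bar r]$
with $\underline r>0$ and $\bar r\ge1$. Let $\bar\Lambda=A(Y+1)\bar r$, which
bounds the total rate of moves.

\begin{lemma}\label{l:count}
There is a constant $C$ such that, for all $T\ge2$, $h\in(0,1]$ and walks $w$ of
$k\ge0$ moves,
\[
\E|\hat\tau_w-\tau_w|\le C^{k+1}
\Bigl\{h+\Bigl(\frac{k!}{Th^{k-1}}\Bigr)^{1/2}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $w$ start at $\z$. Consider a block $(s,s+h]$ and put $\delta=V_{s+h}-V_s$.
Let $q$ be the probability that the block is counted in $N_w$, given $U$ and the
record up to $s$. If $\y_s\ne\z$, then $q=0$. Otherwise $q$ is the integral, over
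a simplex of volume $h^k/k!$, of $k$ rates times a survival factor in
$[1-\bar\Lambda h,1]$. The array $r_s$ is the same for every continuation of the
path, and each of the $k$ rates is within $\delta$ of its value at $s$. Hence
\[
\Bigl|\frac{k!}{h^k}\,q-\ind{\y_s=\z}M_w(r_s)\Bigr|
\le k\bar r^{\,k}\delta+\bar r^{\,k}\bar\Lambda h,
\qquad q\le\frac{(\bar rh)^k}{k!}.
\]
Next, $\ind{\y_s=\z}M_w(r_s)$ differs from the average of
$\ind{\y_t=\z}M_w(r_t)$ over the block by at most $k\bar r^{\,k}\delta$, plus
$\bar r^{\,k}$ if some move occurs in the block. That event has probability at
most $\bar\Lambda h$.

Now average over the $m\ge T/(2h)$ blocks. The expected average of $\delta$ is at
most $LT/m\le2Lh$. The part of $[0,T]$ left after the last block contributes at
most $\bar r^{\,k}h$. These terms give the bound $C^{k+1}h$. Finally, the block
indicators minus their conditional means $q$ are martingale differences. Their
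contribution to $\hat\tau_w$ has variance at most
\[
\Bigl(\frac{k!}{mh^k}\Bigr)^2m\,\frac{(\bar rh)^k}{k!}
\le\frac{2\,k!\,\bar r^{\,k}}{Th^{k-1}}.\qedhere
\]
\end{proof}

With $h=T^{-1/(k+1)}$, the lemma shows that any fixed linear combination of the
$\tau_w$, over walks of at most $k$ moves, is estimated with error
$O(T^{-1/(k+1)})$.

(i) Fix $\z$. The linear span of the $M_w$, over closed walks from $\z$, is an
algebra that contains the constants. It separates the points of $\cR$ by
Lemma~\ref{l:cyc}. By the Stone--Weierstrass theorem it approximates
$f(\cdot,\z)$ uniformly within any $\epsilon>0$. Do this for each $\z$, apply the
previous observation, and let $\epsilon$ tend to zero slowly enough with $T$.

(ii) For each $\z$, fix a closed walk $c_{\z}$ from $\z$ that visits every
configuration. Let $\omega(r,\z)=M_{c_{\z}}(r)/\bar r^{\,\ell}$, where $\ell$ is
the length of $c_{\z}$. Then $\omega_0\le\omega\le1$ for some $\omega_0>0$. Every
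rate is the rate of a confirmation, and any confirmation can be inserted into
$c_{\z}$ any number of times. So $M_{c_{\z}}$ times any monomial equals $M_w$ for
a walk $w$ from $\z$. Hence $\tau_T(\omega f)$ is a fixed linear combination of
the $\tau_w$.

(iii) For $K\ge1$ put $f_K=f\cdot(1-(1-\omega)^K)$. Then
$|f-f_K|\le(1-\omega_0)^K\max|f|$. The function $f_K$ is a linear combination of
$\omega^jf$ for $1\le j\le K$. Repeating $c_{\z}$ and inserting confirmations, we
can write $\tau_T(f_K)$ as a linear combination of the $\tau_w$. The walks have at
most $C_1K$ moves, and the coefficients have absolute sum at most $C_1^K$, for a
constant $C_1$. By Lemma~\ref{l:count}, for another constant $C_2\ge2$, the
expected error is at most
\[
(1-\omega_0)^K\max|f|+C_2^K
\Bigl\{h+T^{-1/2}(C_2K/h)^{C_2K}\Bigr\}.
\]
Take $h=(2C_2)^{-K}$. The bound becomes $O(e^{-c_1K})+T^{-1/2}e^{C_3K^2}$, with
$c_1,C_3>0$. Choosing $K=\lfloor(\ln T/(4C_3))^{1/2}\rfloor$ proves the claim.

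\subsection{Proof of Proposition~\ref{p:minimax}}

\head{Upper Bounds}
The difference $M_{w_{\z}}-M_{w'_{\z}}$ is the switch rate of $b$ at $\z$, times
the change that this switch causes in the rate at which $a$ picks $z_a$. The two
rates of $a$ sum to $\lambda_a$ at every configuration. So at a time when
$\y_t=\z$, the change equals $d_t$ if $z_a\ne z_b$ and $-d_t$ if $z_a=z_b$. Hence
$\beta_T=\sum_{\z}(-1)^{\ind{z_a=z_b}}(\tau_{w_{\z}}-\tau_{w'_{\z}})$, and
Lemma~\ref{l:count} with $k=2$ gives the rate $T^{-1/3}$. The bound for
$\alpha_T$ is Proposition~\ref{p:est}(iii).

\head{Two Environments}
Fix an integer $K\ge0$ and define $h$ by $5h=(10T)^{-1/(K+3)}$. Let
$\zeta_i=\frac12+\frac{i}{4K}$ for $0\le i\le K$, with $\zeta_0=\frac12$ if $K=0$.
Under $\nu^\pm$, the pair $(\zeta,\sigma)$ equals $(\zeta_i,\pm(-1)^i)$ with
probability proportional to $\binom Ki/\zeta_i$. A $K$th difference annihilates
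polynomials of degree below $K$, so
\begin{equation}\label{e:match}
\E^\pm[\sigma\zeta^j]=0\qquad\text{for }1\le j\le K .
\end{equation}
For $K\ge1$,
\[
\sum_{i=0}^K(-1)^i\binom Ki\frac1{\zeta_i}
=\frac{K!}{(4K)^K\prod_i\zeta_i}\ge(4e)^{-K},
\qquad\sum_{i=0}^K\binom Ki\frac1{\zeta_i}\le2^{K+1}.
\]
Thus $m_K:=\E^+\sigma=-\E^-\sigma\ge\frac12(8e)^{-K}$, and this also holds for
$K=0$.

Let all revision rates equal one and fix $\y_0$. In the \emph{baseline}, all
agents toss fair coins. Draw $S$ uniformly on $(0,h)$ and place
$n=\lfloor T/h\rfloor-1$ consecutive blocks of length $h$ starting at $S$. Each
block is independently \emph{active} with probability $h$, and then receives an
independent draw of $(\zeta,\sigma)$ from $\nu^\pm$. The baseline applies outside
active blocks, and to all agents other than $a$ and $b$.

In an active block, let $u$ be the choice of $b$ just before the block begins.
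Agent $b$ picks $1-u$ with probability $\zeta$. Agent $a$ picks $1$ with
probability $\frac12$ when $y_b=u$, and with probability
$\frac12+\frac14\sigma(1-2u)$ when $y_b\ne u$. Then $d_t=\sigma/4$ in active
blocks and $d_t=0$ elsewhere.

All rates lie in $[\frac14,\frac34]$. Assumption~\ref{a:v} holds with $V$ rising
by $\frac14$ at each end of an active block. Assumption~\ref{a:c} holds because
the endpoints of the blocks have densities.

\head{The Data Are Close}
Condition on $S$ and on the record before a block. Let $N$ be the number of
revisions by $a$ and $b$ in the block. If the block is active, the likelihood
ratio of its record against the baseline is $F(\zeta)G(\sigma)\le(3/2)^N$. Here
$F(\zeta)=(2\zeta)^i(2-2\zeta)^j$, where $b$ picks $1-u$ a total of $i$ times and
$u$ a total of $j$ times. The factor $G(\sigma)$ is a product of terms
$1\pm\sigma/2$, one for each revision by $a$ made while $y_b\ne u$.

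Since $\sigma=\pm1$, we can write $G(\sigma)=G_0+G_1\sigma$. We have $G_1=0$
unless $i\ge1$ and $a$ revises at least once. By \eqref{e:match},
$\E^\pm[\sigma F(\zeta)]=0$ if $i\ge1$ and $i+j\le K$. The law of $\zeta$ is the
same under $\nu^+$ and $\nu^-$. So the likelihood ratios of the block,
$\ell^\pm=1-h+h\E^\pm[FG]\ge\frac12$, satisfy
\[
|\ell^+-\ell^-|\le h\,(3/2)^N\,\ind{N\ge K+2}.
\]
Under the baseline, $N$ is Poisson with mean $2h$. The Kullback--Leibler
divergence for the block is at most its $\chi^2$ divergence, which is at most
\[
2h^2\sum_{N\ge K+2}\frac{(9h/2)^N}{N!}\le2h^2(5h)^{K+2}.
\]
By the chain rule, the divergence between the two distributions of the data is at
most $2Th(5h)^{K+2}=1/25$, even if $S$ is revealed. By Pinsker's inequality,
their total variation distance is less than $0.15$.

\head{The Targets Are Far Apart}
Take $K=0$ or $K=\lfloor\sqrt{\ln T}\rfloor$, so that $Tm_K^2\to\infty$. The
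target $\alpha_T$ is $h/(4T)$ times the sum of $\sigma$ over active blocks. Since
$T/2\le nh\le T$, we have $\pm\E^\pm\alpha_T\ge hm_K/8$, and the variance of
$\alpha_T$ is at most $h^2/(16T)$. By Chebyshev's inequality,
$\pm\alpha_T\ge hm_K/16$ with probability at least $0.9$ for large $T$.

For any estimator, the probabilities of $\{\tilde\alpha<0\}$ under $+$ and of
$\{\tilde\alpha\ge0\}$ under $-$ sum to at least $0.85$. So in one of the two
environments the error is at least $hm_K/16$ with probability at least $0.3$. For
$K=\lfloor\sqrt{\ln T}\rfloor$ we have $hm_K\ge e^{-C\sqrt{\ln T}}$, which gives
the bound for $\alpha_T$. For $K=0$ we have $\omega_t=\frac12$ at all times, so
$\beta_T=\alpha_T/2$, and $hm_0$ is of order $T^{-1/3}$. This gives the bound for
$\beta_T$.

\subsection{Proof of Proposition~\ref{p:mem}}

The states are the walks of $K$ moves, or the configurations if $K=0$. Any state
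can be reached from any other, by going to its starting configuration and then
making its moves. So Proposition~\ref{p:main} applies, and it remains to check
separation.

Suppose \eqref{e:gauge} holds. The total rates $\Lambda=\sum_a\lambda_a$ and
$\Lambda'=\sum_a\lambda'_a$ do not depend on the state, and
\[
\sum_{e:\,e^-=z}r_e\,g(e^+)=\Lambda'g(z)\qquad\text{for every }z .
\]
Evaluating at a maximizer and at a minimizer of $g$ gives $\Lambda'=\Lambda$. Every
successor of a maximizer is then a maximizer. Hence $g$ is constant and $r=r'$.

\subsection{Proof of Proposition~\ref{p:freq}}

Work with switches, for which $\cR$ is separated by
Proposition~\ref{p:cases}(ii). As in the proof of Proposition~\ref{p:est}(i), it
suffices to estimate finitely many $\tau_w$. Fix a small $h_0$ and let
$h\in[h_0,2h_0]$ be a multiple of $\Delta$. By Lemma~\ref{l:count}, the error of
$\hat\tau_w$ is as small as desired if $h_0$ is small and then $T$ is large.

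Now read the record of each block from the waves. The reading is correct unless
two switches fall between consecutive waves. In a given block this has
probability at most $(h/\Delta)(\bar\Lambda\Delta)^2$. The additional expected
error in $\hat\tau_w$ is at most $k!\,h^{1-k}\bar\Lambda^2\Delta$, which tends to
zero with $\Delta$.

\end{document}
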